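# THE NUMBER OF MEASUREMENTS REQUIRED BY THE PARTIAL $p$-RIP

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that $k$ measurements are taken of a signal with a sparse part of length $n$ and a dense part of length $r$. We ask how small $k-r$ can be if the matrix has the partial $p$-restricted isometry property (partial $p$-RIP) of order $s$ with constant $\delta$. Let $0<p\le1$, $0<\delta\le1/2$, $s\ge3$ and $n\ge4s$. For large $r$, an absolute multiple of
$$s+\max\{p/\delta,\ p^2/\delta^2\}\,s\log(n/s)$$
is sufficient. We prove a matching lower bound, for every $r$, whenever $\delta/p$ exceeds a certain absolute constant. For smaller $\delta$, we prove it when $n/s$ is bounded and at least $(p/\delta)^3$, and $s$ is large. Finally, for $p<1$, we replace the orthogonal projection in the definition by the $l_p$ distance. Every $\delta>0$ can then be reached, for large $r$, with $k-r$ independent of $\delta$.

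*Mathematics Subject Classification:* 94A12, 46B07.

*Keywords and phrases:* compressed sensing, partially sparse recovery, $l_p$ minimization, restricted isometry property, rank.

## 1. Introduction

In partially sparse signal recovery (PSSR), the unknown is a pair $(x_1,x_2)\in\mathbb R^n\times\mathbb R^r$ of which only $x_1$ is sparse. Given $k$ measurements $y$ and $0<p\le1$, one solves
$$\min\|x_1\|_p^p\quad\text{s.t.}\quad A_1x_1+A_2x_2=y.\tag{1.1}$$
Wu, Li and Cao [14] obtained recovery guarantees for (1.1) from the partial $p$-RIP. This property requires that $A_2$ have full column rank and that
$$(1-\delta)\|x\|_2^p\le\|\mathcal PA_1x\|_p^p\le(1+\delta)\|x\|_2^p\tag{1.2}$$
for all $s$-sparse $x$, where $\mathcal P$ projects orthogonally onto $\mathcal R(A_2)^\perp$. How many measurements does (1.2) require beyond the $r$ that the dense part uses up?

For the Euclidean partial RIP of Bandeira, Scheinberg and Vicente [1], the answer does not depend on $r$, because Euclidean spaces of equal dimension are isometric. In (1.2), however, $A_2$ can select any subspace of $l_p^k$ of dimension $k-r$, and this freedom can help. If $n=s\ge2$, then $k-r=s$ suffices for every $\delta$ once $r$ is large, whereas for $r=0$ the number of rows tends to infinity as $\delta\to0$. A bound on the number of rows therefore does not answer the question. One must bound the *rank* of a $p$-RIP matrix with arbitrarily many rows.

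For $r=0$, Chartrand and Staneva [3] used the $p$-RIP to show that $C_1(p)s+pC_2(p)s\log(n/s)$ Gaussian measurements suffice for recovery. Shen and Li [12] improved the probability estimate. Foucart, Pajor, Rauhut and Ullrich [5] showed by a volume argument that recovery requires rank of order at least $ps\log(n/s)$. For the classical RIP, a lower bound of order $s/\delta^2$ is given in [6, Theorem 6.8]. Larsen and Nelson [8] found the sharp cost of accuracy for Euclidean embeddings of finite sets. We know of no earlier lower bound on the rank of a $p$-RIP matrix that grows as $\delta$ decreases.

We show that the least possible $k-r$ is, up to absolute constants,
$$m(p,\delta,s,n)=s+\max\Big\{\frac p\delta,\frac{p^2}{\delta^2}\Big\}\,s\log\frac ns.\tag{1.3}$$
Here $\delta\le1/2$, $s\ge3$ and $n\ge4s$. The construction uses a large $r$, and the lower bound holds for every $r$. When $\delta/p$ is below an absolute constant, we prove the lower bound in the proportional regime: $(p/\delta)^3\le n/s\le L_0$ and $s\ge s_0(p,\delta,L_0)$.

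For $p<1$, the dependence on $\delta$ in (1.3) cannot follow from an argument valid in all $p$-normed spaces, such as a volume argument. Indeed, we show that it disappears if $\|\mathcal PA_1x\|_p$ is replaced by the $l_p$ distance from $A_1x$ to $\mathcal R(A_2)$.

Section 2 proves two lower bounds on the rank of a $p$-RIP matrix. Section 3 applies them to PSSR, gives the matching construction, and treats the distance version.

We write $[n]=\{1,\dots,n\}$, and $e_j$ for the coordinate vectors. The vector $x_J$ agrees with $x$ on $J$ and vanishes elsewhere. The Hilbert–Schmidt norm is $\|\cdot\|_F$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

## 2. The Rank of a $p$-RIP Matrix

**Definition 2.1** ($p$-RIP [3]). For $B\in\mathbb R^{k\times n}$, let $\delta_s(B)$ be the maximum of $\big|\|Bx\|_p^p-1\big|$ over all $s$-sparse $x$ with $\|x\|_2=1$.

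Throughout this section, $0<p\le1$, the matrix $B$ has rank $d$, and $\delta_s(B)\le\delta\le1/2$. In particular, $s\le d\le n$. We put $L=n/s$.

### 2.1. A bound for moderate isometry constants

The first bound improves the volume estimate by the factor $1/(p+\delta)$. It uses Dudley's method [4] of separating functions on a random sample.

**Theorem 2.2.** *If $s\ge3$ and $L\ge4$, then*
$$d\ge c\,\frac p{p+\delta}\,s\log L.$$

**Proof.** Let $h=\lfloor(s-1)/2\rfloor$. By [6, Lemma 10.12], there are at least $((n-1)/(4h))^{h/2}$ subsets of $[n-1]$ of size $h$ whose pairwise intersections have size less than $h/2$. Their normalized indicators form a set $\mathcal F$ of unit vectors with $\log|\mathcal F|\ge cs\log L$. Differences of distinct members are $(s-1)$-sparse and have length in $[1,\sqrt2]$.

In $\mathcal R(B)$, the sets $\{y:\|y-Bx\|_p^p<1/4\}$, $x\in\mathcal F$, are disjoint and lie in $\{y:\|y\|_p^p\le7/4\}$. Comparing volumes gives $|\mathcal F|\le7^{d/p}$. We may therefore assume that $p+\delta$ is below a small absolute constant.

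Let $x$ be a member of $\mathcal F$ or a difference of two distinct members. Put $\alpha=Bx$ and $\beta=Be_n$. For independent standard Gaussians $g,g'$, Jensen's inequality gives $\mathbb E|g|^p\ge e^{-p}$. Hence
$$\sum_i(\alpha_i^2+\beta_i^2)^{p/2}=\frac{\mathbb E\|B(gx+g'e_n)\|_p^p}{\mathbb E|g|^p}\le(1+\delta)3^{p/2}e^p.$$
Both $\|\alpha\|_p^p$ and $\|\beta\|_p^p$ are at least $1-\delta$. The identity $|u-v|=2\max(u,v)-u-v$ now yields
$$\sum_i\big||\alpha_i|^p-|\beta_i|^p\big|\le C(p+\delta).$$
Choose $i$ with probability proportional to $|\beta_i|^p$, and set $f_x(i)=(Bx)_i/\beta_i$. By Markov's inequality, with probability at least $0.99$,
$$M^{-1}\le|f_x(i)|\le M,\qquad\text{where }\log M=C(p+\delta)/p\ge1.$$

Use the multiples of $1/(2M)$ in $[-M,M]$ as thresholds. There are at most $5M^2$ of them. For distinct $x,x'\in\mathcal F$, a threshold lies strictly between $f_x(i)$ and $f_{x'}(i)$ with probability at least $0.97$. By a union bound, some choice of $\lceil\log|\mathcal F|\rceil$ indices separates all pairs.

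Thus the points $Bx$ are separated by $N\le15M^2\log|\mathcal F|$ affine halfspaces in dimension $d$. Such halfspaces produce at most $(e(1+N/d))^d$ membership patterns. With $t=d^{-1}\log|\mathcal F|$, we get $e^t\le e(1+15M^2t)$. Hence $t\le C\log M$, as required. $\square$

### 2.2. A bound for small isometry constants

**Theorem 2.3.** *There is an absolute constant $c_0>0$ with the following property. If $\delta\le c_0p$, $(p/\delta)^3\le L\le L_0$ and $s\ge s_0(p,\delta,L_0)$, then*
$$d\ge c\,\frac{p^2}{\delta^2}\,s\log L.$$

We represent $\|Bx\|_p^p$ by a random vector in the row space of $B$. Its large entries are rare, but they may dominate its Euclidean norm, and deleting them can increase the rank. We show that the remaining vector is still close to a subspace of dimension $O(d)$. We then use that subspace to construct two almost orthogonal sparse vectors whose images are correlated.

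Put
$$\eta=\delta/p,\qquad K=d/s\in[1,L],\qquad\varepsilon=s^{-1/4}.$$
We assume that $\eta$ is below a suitable absolute constant, that $\eta^{-3}\le L\le L_0$, and that $s$ is large. The symbol $C_*$ denotes numbers depending only on $p,\delta,L_0$ and on parameters fixed along the way. The symbol $o(1)$ refers to $s\to\infty$ with these fixed, uniformly in $k,n,B$.

Following the classical link between $L_p$ and stable laws [2], take independent $\zeta_1,\dots,\zeta_k$ with $\mathbb Ee^{it\zeta_j}=e^{-|t|^p}$. Set $a=s^{-1/2}B^T\zeta$. This vector lies in a fixed subspace of dimension $d$, and
$$\mathbb E\cos\langle a,x\rangle=\exp(-s^{-p/2}\|Bx\|_p^p).$$
With $\varphi(t)=\exp(-t^{p/2})$, it follows that
$$\big|\mathbb E\cos\langle a,x\rangle-\varphi(\|x\|_2^2/s)\big|\le\delta\quad\text{for all $s$-sparse }x.\tag{2.1}$$
Note that $|\varphi'|\le8p$ on $[1/16,\infty)$ and $|\varphi'|\ge p/(2e)$ on $(0,1]$.

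Write $a=b+z$, where $b$ retains the entries of modulus at most $\varepsilon$. Define
$$\sigma^2=\frac{\|b\|_2^2}L,\qquad Z=\frac1L\sum_j\min(z_j^2,1),\qquad D=\frac1{8L}\sum_j\big(1-e^{-a_j^2/2}\big).$$
Then
$$8D\le\sigma^2+Z\le24D.\tag{2.2}$$
Let $\nu$ have density $p^{-1}e^{-D}$ with respect to the law of $a$. Its mass is at most $1/p$.

**Lemma 2.4.** *The following estimates hold.*

*(i) If the supports of $x,x'$ together contain at most $3s/4$ indices, then*
$$\Big|\int\sin\langle a,x\rangle\sin\langle a,x'\rangle\,d\nu\Big|\le C\Big(\eta+\frac{|\langle x,x'\rangle|}s\Big),\qquad\int(1-\cos\langle a,x\rangle)\,d\nu\le C\Big(\eta+\frac{\|x\|_2^2}s\Big).$$

*(ii) We have $\int Z\,d\nu\le C\eta$. If $|J|\le n/2$, then $\int\|b_J\|_2^2\,d\nu\le CL(\eta+|J|/n)$.*

*(iii) We have $\int(D+D^2)\,d\nu\le C$ and $\int\sigma^2d\nu\ge c_1$, where $c_1>0$ is absolute.*

*(iv) There is $H\le C_*$ with $\nu(\|a\|_2>H)\le\eta$.*

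**Proof.** For $J\subset[n]$ and $\varepsilon/3\le\lambda\le1$, put
$$D_{J,\lambda}=\frac{\lambda^2}{8L}\sum_{j\in J}\big(1-e^{-a_j^2/(2\lambda^2)}\big).$$
Each summand, including the factor $\lambda^2$, increases with $\lambda$. Thus $D_{J,\lambda}\le D$.

Let $t\in\{1/2,1,2\}$. Define $\xi_j=\lambda^{-1}\sqrt{N_j}\,g_j$ on $J$ and $\xi_j=0$ elsewhere. Here the $N_j$ are Poisson with mean $t\lambda^2/(8L)$, the $g_j$ are standard Gaussian, and all are independent. Then $e^{-tD_{J,\lambda}}=\mathbb E_\xi\cos\langle a,\xi\rangle$.

The vector $\xi$ is $s$-sparse with probability $1-o(1)$. Also, $\|\xi\|_2^2/s$ has mean $t|J|/(8n)$ and variance at most $C/(s\lambda^2)=o(1)$. By (2.1),
$$\Big|\mathbb Ee^{-tD_{J,\lambda}}-\varphi\Big(\frac{t|J|}{8n}\Big)\Big|\le2\delta.\tag{2.3}$$

For (i), take $t=\lambda=1$ and $J=[n]$. Now $\xi$ has at most $s/4$ nonzero entries with probability $1-o(1)$. Since $\langle x,\xi\rangle$ has variance $\|x\|_2^2/(8L)$, the ratio $\|x+\xi\|_2^2/(\|x\|_2^2+s/8)$ tends to one in probability, uniformly in $x$. Applying (2.1) to $x+\xi$ gives
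$$\Big|p\int\cos\langle a,x\rangle\,d\nu-\varphi\Big(\frac{\|x\|_2^2}s+\frac18\Big)\Big|\le2\delta.$$
Use this at $x\pm x'$ for the first estimate, and at $0$ and $x$ for the second.

For (ii), use $(D-D')e^{-D}\le e^{-D'}-e^{-D}$ and (2.3). The choice $D'=D_{[n],\varepsilon/3}$ has $D-D'\ge Z/36$ and gives the first estimate. The choice $D'=D_{J^c,1}$ has $D-D'\ge\|b_J\|_2^2/(24L)$ and gives the second.

For (iii), combine (2.3) with
$$(D+D^2)e^{-D}\le8(e^{-D/2}-e^{-D}),\qquad De^{-D}\ge e^{-D}-e^{-2D}.$$
This proves the upper bound and shows that $\int D\,d\nu\ge c-C\eta$. The lower bound follows from (2.2) and (ii).

For (iv), let $|I|\le s$, let $u>0$, and let $g$ be a standard Gaussian vector. Then
$$\mathbb E\big(1-e^{-\|a_I\|_2^2/(2u^2)}\big)=\mathbb E\big(1-\cos\langle a,g_I/u\rangle\big)\le2u^{-p}.$$
Hence $\Pr(\|a_I\|_2>u)\le Cu^{-p}$. Cover $[n]$ by $\lceil L\rceil$ such sets and take $u$ large. $\square$

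The next lemma concerns sparse changes to a matrix of low rank, as in the spectral approach to matrix rigidity [11]. Its essential feature is that the rank bound does not depend on $H$.

**Lemma 2.5.** *For each fixed $M\ge1$ and all large $s$, there is an orthogonal projection $Q$ on $\mathbb R^n$, of rank at most $CMd$, such that*
$$\int\|b-Qb\|_2^2\,d\nu\le CL(M^{-1/2}+\eta^{1/2}).$$

**Proof.** Let $\nu_1$ be the restriction of $\nu$ to $\{\|a\|_2\le H\}$. The set
$$J_0=\Big\{j:\int a_j^2\,d\nu_1>\frac{H^2}{p\eta n}\Big\}$$
has at most $\eta n$ elements. Write $a_{J_0^c}=b'+h+w$, where the three vectors retain the entries with modulus in $[0,\varepsilon]$, $(\varepsilon,1]$ and $(1,\infty)$, respectively. Define $G,S:\mathbb R^n\to L^2(\nu_1)$ by
$$Gx=\langle b'+h,x\rangle,\qquad Sx=\langle w,x\rangle.$$
Then $\operatorname{rank}(G+S)\le d$, and $\|G\|_F^2\le CL$ by (2.2) and Lemma 2.4(iii).

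Put $\tau^2=L/(Md)$, $W=\tau^{-2}S^*S$ and $R=(I+W)^{-1}$. By Weyl's inequality, the $(i+d)$-th singular value of $S$ is at most the $i$-th singular value of $G$. Hence at most $CMd$ singular values of $S$ exceed $\tau$. Let $Q_1$ project onto the corresponding right singular vectors. Since $t/(1+t^2/\tau^2)\le\min(t,\tau)$, we have
$$R\succeq\tfrac12(I-Q_1),\qquad\|SR\|\le\tau,\qquad\|SR\|_F^2\le d\tau^2+\|G\|_F^2\le CL.$$

Let $\Pi$ project onto the range of $G+S$, and put $G_1=(I-\Pi)G=-(I-\Pi)S$. Then
$$\tfrac12\|G_1(I-Q_1)\|_F^2\le\langle G_1,G_1R\rangle=\langle\Pi G,SR\rangle-\int\langle h,Rw\rangle\,d\nu_1-\int\langle b',Rw\rangle\,d\nu_1.\tag{2.4}$$
The first term on the right is at most $\|G\|_F\sqrt d\,\tau\le CLM^{-1/2}$. The second has modulus at most $CL\eta^{1/2}$, by the Cauchy–Schwarz inequality and Lemma 2.4(ii).

For the third, note that $|w_j|\le w_j^2$, so $\|w\|_1\le H^2$. Each absolute column sum of the symmetric matrix $W$ is therefore at most
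$$\tau^{-2}H^2\cdot\frac{H^2}{p\eta n}\le C_*.$$
Choose a polynomial $q$, independent of $s$, that approximates $(1+t)^{-1}$ within $p\eta/H^2$ on $[0,C_*]$. The column sums of $q(W)$ are also bounded independently of $s$. Consequently,
$$|\langle b',Rw\rangle|\le p\eta+\varepsilon\|q(W)w\|_1\le p\eta+C_*\varepsilon.$$
Thus the third term in (2.4) has modulus at most $\eta+o(1)$.

Let $Q$ project onto the sum of the ranges of $Q_1$ and $G^*\Pi$. Then $G(I-Q)=G_1(I-Q_1)(I-Q)$, so
$$\int\|(I-Q)(b'+h)\|_2^2\,d\nu_1\le CL(M^{-1/2}+\eta^{1/2}).$$
Finally, $b=(b'+h)-h+b_{J_0}$. The last two vectors contribute at most $CL\eta$ by Lemma 2.4(ii). The set $\{\|a\|_2>H\}$ contributes at most $L(\eta\int\sigma^4d\nu)^{1/2}\le CL\eta^{1/2}$. $\square$

For a Gaussian matrix, one obtains lower bounds on the classical RIP constant from the largest order statistics of correlations with the columns; see [10]. Below, a change of Poisson intensities plays this role for an arbitrary matrix.

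**Proof of Theorem 2.3.** Take $Q$ from Lemma 2.5. Let $J=\{j:Q_{jj}>\Lambda d/n\}$, so that $|J|\le CMn/\Lambda$. Obtain $Q'$ from $Q$ by setting the rows in $J$ to zero. With $\sin a$ taken coordinatewise,
$$\langle Q'b,b\rangle=\|b\|_2^2-\|b-Qb\|_2^2-\langle Qb,b_J\rangle,\qquad\|\sin a-b\|_2^2\le LZ+\varepsilon^4\|b\|_2^2.$$
Fix $M$, and then $\Lambda$, as large absolute constants. For small $\eta$, Lemmas 2.4 and 2.5 give
$$\int\langle Q'b,\sin a\rangle\,d\nu\ge c_1L/2.\tag{2.5}$$

Let $\theta\le1/4$ be a positive absolute constant to be chosen last. Define
$$\gamma^2=\frac{\log L}6,\qquad T=\frac{\gamma L}{\sqrt{\theta\Lambda K}}\,Q',\qquad\rho=\frac{\theta^{3/2}\gamma}{\sqrt{\Lambda K}}.$$
Then $\|T\|\le C_*$ and $(\theta/L)\sum_lT_{jl}^2\le\gamma^2$ for every $j$. It suffices to prove $\rho\le C\eta$, because this gives $K\ge c\eta^{-2}\log L$.

*Step 1. Two dependent sparse vectors.* Let $\mathcal E=\{\pm e_1,\dots,\pm e_n\}$. Let $\mathcal X$ be a Poisson process on $\mathcal E$ with intensity $\theta/(2L)$ at each element, and let $x$ be the sum of its points. Put $\kappa(t)=t+\sqrt{1+t^2}>0$. For $v\in\mathcal E$, set
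$$\pi_v=\frac\theta{2L}\cdot\frac{\prod_{f\in\mathcal X}\kappa(\langle v,Tf\rangle)}{\mathbb E\prod_{f\in\mathcal X}\kappa(\langle v,Tf\rangle)}.$$
Given $\mathcal X$, let $y$ and $y'$ be the sums of two independent Poisson processes with intensities $(\pi_v)$. From now on, $\mathbb E$ averages over these processes, with $a$ fixed.

We have $\mathbb E\prod_{f\in\mathcal X}\psi(f)=\exp\big(\frac\theta{2L}\sum_f(\psi(f)-1)\big)$ for any function $\psi$. Since $\kappa(t)+\kappa(-t)\ge2$ and $\kappa(t)^2+\kappa(-t)^2=2+4t^2$, it follows that
$$\mathbb E\pi_v=\frac\theta{2L},\qquad\mathbb E\pi_v^2\le\Big(\frac\theta{2L}\Big)^2e^{2\gamma^2}=\Big(\frac\theta{2L}\Big)^2L^{1/3}.$$
Now use $\mathbb Ex_j^2=\theta/L$, $\mathbb E(|y_j|\mid\mathcal X)\le\pi_{e_j}+\pi_{-e_j}$ and $L^{-1/3}\le\eta$. We obtain
$$\mathbb E|\langle x,y\rangle|\le\eta s,\qquad\mathbb E|\langle y,y'\rangle|\le\eta s,\qquad\mathbb E\|y\|_2^2\le2\theta s.\tag{2.6}$$

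Let $\nabla_f$ denote the change caused by adding a point $f$ to $\mathcal X$. Then
$$\nabla_f\pi_v=\pi_v\big(\kappa(\langle v,Tf\rangle)-1\big).$$
The matrix $(\kappa(\langle v,Tf\rangle)-1)_{v,f}$ has norm at most $2\|T\|+\|T\|^2$. Indeed, its linear part has norm $2\|T\|$, and the remainder has nonnegative entries with row and column sums at most $\|T\|^2$. Hence, for any complex numbers $c_v$,
$$\sum_f\mathbb E\Big|\nabla_f\sum_vc_v\pi_v\Big|^2\le C_*\sum_v|c_v|^2,\qquad\operatorname{Var}\Big(\sum_vc_v\pi_v\Big)\le C_*\sum_v|c_v|^2.\tag{2.7}$$
The second estimate follows from the first by the Poisson Poincaré inequality $\operatorname{Var}Y\le\frac\theta{2L}\sum_f\mathbb E|\nabla_fY|^2$ [9].

In particular, $\sum_v\pi_v$ has mean $\theta s$ and variance at most $C_*s$. With probability $1-o(1)$, any two of $x,y,y'$ thus have at most $3s/4$ nonzero entries together.

*Step 2. An upper bound on their correlation.* Put
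$$\Psi=\sum_v\pi_v\big(e^{i\langle a,v\rangle}-1\big),\qquad F=\operatorname{Im}e^\Psi=\mathbb E(\sin\langle a,y\rangle\mid\mathcal X),\qquad X=\langle b,x\rangle.$$
Apply Lemma 2.4(i) to $(x,y)$, to $(y,y')$ and to $y$. By (2.6),
$$\Big|\int\mathbb E[F\sin\langle a,x\rangle]\,d\nu\Big|\le C\eta,\qquad\int\mathbb EF^2\,d\nu\le C\eta,\qquad\int\mathbb E|1-e^\Psi|^2\,d\nu\le C(\theta+\eta).\tag{2.8}$$
For the last estimate we used $|1-w|^2\le2(1-\operatorname{Re}w)$ for $|w|\le1$. Moreover,
$$\mathbb E|\sin\langle a,x\rangle-\sin X|^2\le2\,\mathbb E(1-\cos\langle z,x\rangle)\le4\theta Z.$$
The Cauchy–Schwarz inequality, (2.8) and Lemma 2.4(ii) give
$$\Big|\int\mathbb E[F\sin X]\,d\nu\Big|\le C\eta.\tag{2.9}$$

*Step 3. The leading term.* We use Stein's method [13]. Put $\beta=\mathbb EX^2=\theta\sigma^2$ and
$$u(t)=\int_0^1\cos(\lambda t)\,e^{-(1-\lambda^2)\beta/2}\,d\lambda.$$
Direct calculation shows that
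$$tu(t)-\beta u'(t)=\sin t,\qquad|u|,|u'|,|u''|\le1,\qquad|1-u(t)|\le(t^2+\beta)/2.$$
Write $b_f=\langle b,f\rangle$. The Mecke identity [9] gives
$$\mathbb E[Xu(X)F]=\frac\theta{2L}\sum_fb_f\,\mathbb E\big[u(X+b_f)(F+\nabla_fF)\big].$$
Since $\operatorname{Re}\Psi\le0$ both before and after a point is added, Taylor's formula yields
$$u(X+b_f)(F+\nabla_fF)=u(X)F+b_fu'(X)F+u(X)\operatorname{Im}(e^\Psi\nabla_f\Psi)+O(b_f^2+|\nabla_f\Psi|^2).$$
After summation, the first term vanishes by symmetry and the second gives $\beta\,\mathbb E[u'(X)F]$. The remainder contributes at most $C_*\varepsilon D$, by $|b_f|\le\varepsilon$, (2.2) and (2.7). For the third term, use $\kappa(t)-\kappa(-t)=2t$. We arrive at
$$\mathbb E[F\sin X]=\mathbb E\operatorname{Im}\big(u(X)e^\Psi V\big)+O(C_*\varepsilon D),\tag{2.10}$$
where
$$V=\frac\theta L\sum_v\pi_v\big(e^{i\langle a,v\rangle}-1\big)\langle v,Tb\rangle.$$
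By (2.5),
$$\int\mathbb E\operatorname{Im}V\,d\nu=\frac{\theta^2}{L^2}\int\langle Tb,\sin a\rangle\,d\nu\ge c_1\rho/2.\tag{2.11}$$

*Step 4. The remaining error.* Put $\omega=u(X)e^\Psi-1$, so that $|\omega|\le2$. Since $\mathbb E|1-u(X)|^2\le2\beta$, estimate (2.8) gives
$$\int\mathbb E|\omega|^2\,d\nu\le C(\theta+\eta).$$
Define
$$\Xi_1=\sum_v\pi_v\langle b,v\rangle^2,\qquad\Xi_2=4\sum_v\pi_v\min(\langle z,v\rangle^2,1),\qquad\Xi_3=\frac{\theta^2}{L^2}\sum_v\pi_v\langle v,Tb\rangle^2.$$
Then $|V|^2\le(\Xi_1+\Xi_2)\Xi_3$. From $\mathbb E\pi_v=\theta/(2L)$ and (2.7),
$$\mathbb E\Xi_1^2\le\theta^2\sigma^4+C_*\varepsilon^2\sigma^2,\qquad\mathbb E\Xi_2=4\theta Z,\qquad\mathbb E\Xi_3\le\rho^2\sigma^2/\theta.$$
Lemma 2.4 and the Cauchy–Schwarz inequality now imply
$$\int\mathbb E\big[|\omega|^2(\Xi_1+\Xi_2)\big]\,d\nu\le C\theta(\theta+\eta)^{1/2}+o(1).$$
A second application of Cauchy–Schwarz gives
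$$\int\mathbb E|\omega V|\,d\nu\le C\rho(\theta+\eta)^{1/4}+o(1).$$
Together with (2.9)–(2.11), this shows that
$$\rho\big(c_1/2-C(\theta+\eta)^{1/4}\big)\le C\eta+o(1),$$
where $C$ does not depend on $\theta$. Choose $\theta$ and $c_0$ small, and then take $s$ large. We obtain $\rho\le C\eta$. $\square$

## 3. The Number of Measurements for PSSR

We now return to $A=(A_1,A_2)$, with $A_1\in\mathbb R^{k\times n}$ and $A_2\in\mathbb R^{k\times r}$ of full column rank. The order $s$ refers to the sparse block alone.

**Definition 3.1** (partial $p$-RIP [14]). The matrix $A$ has the partial $p$-RIP of order $s$ with constant at most $\delta$ if $\delta_s(\mathcal PA_1)\le\delta$.

**Theorem 3.2.** *Let $0<p\le1$, $0<\delta\le1/2$, $s\ge3$ and $n\ge4s$. Let $m$ be given by (1.3), and let $c_0$ be the constant of Theorem 2.3.*

*(a) For every sufficiently large $r$, some $A$ with $k-r\le Cm$ has the partial $p$-RIP of order $s$ with constant at most $\delta$.*

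*(b) If $\delta>c_0p$, then for any $r\ge0$, every $A$ with this property satisfies $k-r\ge cm$.*

*(c) If $\delta\le c_0p$, the same lower bound holds provided that $(p/\delta)^3\le n/s\le L_0$ and $s\ge s_0(p,\delta,L_0)$. The constant $c$ does not depend on $L_0$.*

**Proof.** We have $s\le\operatorname{rank}(\mathcal PA_1)\le k-r$. Hence (b) and (c) follow from Theorems 2.2 and 2.3.

For (a), we use standard Gaussian estimates to prove the following claim. For each $t>0$ and $1\le s\le n$, there is $\Gamma\in\mathbb R^{d\times n}$ such that
$$d\le C\big(s+\max\{t^{-1},t^{-2}\}\,s\log(en/s)\big)$$
and
$$e^{-t/2}\|x\|_2\le\|\Gamma x\|_2\le e^{t/2}\|x\|_2\quad\text{for all $s$-sparse }x.\tag{3.1}$$

Take independent $N(0,1/d)$ entries, with $d$ a sufficiently large multiple of the expression in parentheses. The singular values of each $d\times s$ submatrix lie within $\sqrt{s/d}+u$ of one, except with probability $2e^{-du^2/2}$ [6, Theorem 9.26]. By a union bound, with probability at least $3/4$ they all lie within $C\sqrt{s\log(en/s)/d}$ of one. This proves (3.1) when $t$ is bounded by an absolute constant. It also proves the upper estimate for large $t$.

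For the lower estimate with large $t$, choose an $e^{-t}$-net of the unit sphere of each $s$-dimensional coordinate subspace. At most $(3e^{t+1}n/s)^s$ points are needed in all. For each of them,
$$\Pr\big(\|\Gamma x\|_2\le2e^{-t/2}\big)\le(2\sqrt e\,e^{-t/2})^d\le e^{-td/4}.$$
With probability at least $3/4$, none of these events occurs. Approximating by a net point and using the upper estimate gives the lower bound $2e^{-t/2}-e^{-t}e^{t/2}=e^{-t/2}$. This proves the claim.

Now put $t=\delta/p$. By the uniform law of large numbers on the sphere of $\mathbb R^d$, for every large $k$ there is a suitably scaled Gaussian matrix $U\in\mathbb R^{k\times d}$ with
$$(1-\delta/8)\|y\|_2^p\le\|Uy\|_p^p\le(1+\delta/8)\|y\|_2^p\quad\text{for all }y\in\mathbb R^d.$$
Set $A_1=U\Gamma$, and let the columns of $A_2$ form a basis of $\mathcal R(U)^\perp$. Then $k-r=d$ and $\mathcal PA_1=A_1$. Since $e^{\delta/2}(1+\delta/8)\le1+\delta$ and $e^{-\delta/2}(1-\delta/8)\ge1-\delta$, inequality (1.2) follows. $\square$

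In the Euclidean setting, $\|\mathcal Py\|_2$ is the distance from $y$ to $\mathcal R(A_2)$. This suggests a second extension to $p\le1$, based on
$$N_A(x)=\min_{x_2\in\mathbb R^r}\|A_1x+A_2x_2\|_p.$$
The function $N_A^p$ is subadditive and vanishes exactly when $A_1x\in\mathcal R(A_2)$. It can therefore replace $\|\mathcal PA_1x\|_p^p$ in the null space argument of [14, Theorem 2.5].

Quotient quasinorms preserving the $l_p$ quasinorm of sparse vectors were used in [5]. The next theorem preserves their Euclidean norm. Its construction uses the standard representation of a $p$-convex hull as a quotient of $l_p$ [7].

**Theorem 3.3.** *Let $0<p<1$ and $n\ge4s$. For every $\delta>0$ and every sufficiently large $r$, there is $A=(A_1,A_2)$, with $A_2$ of full column rank, such that*
$$k-r\le C(1-p)^{-2}s\log(n/s)$$
*and*
$$\|x\|_2^p\le N_A(x)^p\le(1+\delta)\|x\|_2^p\quad\text{for all $s$-sparse }x.$$

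**Proof.** Apply (3.1) at order $2s$ with $t=(1-p)\log2$. Rescale $\Gamma$ and replace its target space by its range. We obtain a surjection $\Gamma:\mathbb R^n\to\mathbb R^d$, with $d\le C(1-p)^{-2}s\log(n/s)$, such that
$$2^{p-1}\|x\|_2\le\|\Gamma x\|_2\le\|x\|_2\quad\text{for all $2s$-sparse }x.$$
We claim that, for finitely many $s$-sparse vectors $x,y_1,y_2,\dots$,
$$\Gamma x=\sum_i\Gamma y_i\quad\Longrightarrow\quad\sum_i\|y_i\|_2^p\ge\|x\|_2^p.\tag{3.2}$$

Assume that $\|x\|_2=1$ and that $\lambda=\|y_1\|_2$ is the largest of the norms. The case $\lambda\ge1$ is immediate. If $\lambda\le1/2$, then
$$\sum_i\|y_i\|_2^p\ge2^{1-p}\sum_i\|y_i\|_2\ge2^{1-p}\|\Gamma x\|_2\ge1.$$
If $1/2\le\lambda\le1$, then
$$\sum_{i\ge2}\|y_i\|_2\ge\|\Gamma(x-y_1)\|_2\ge2^{p-1}(1-\lambda),$$
and therefore
$$\sum_i\|y_i\|_2^p\ge\lambda^p+2^{-p(1-p)}(1-\lambda)^p.$$
The right side is concave in $\lambda$. It equals one at $\lambda=1$ and is at least $2^{(1-p)^2}$ at $\lambda=1/2$. This proves (3.2).

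Choose $0<\epsilon<1$ with $(1-\epsilon^p)^{-1}\le1+\delta$. For any large $k$, let $U\in\mathbb R^{n\times k}$ have $s$-sparse unit columns that include an $\epsilon$-net of the unit sphere of every $s$-dimensional coordinate subspace. Repeated approximation of the remainder writes each $s$-sparse $x$ as $Uw$, with $\|w\|_p^p\le(1+\delta)\|x\|_2^p$. In particular, $\Gamma U$ is surjective.

Let the columns of $A_2$ form a basis of $\ker(\Gamma U)$, and choose $A_1$ with $\Gamma UA_1=\Gamma$. Then $k-r=d$ and
$$N_A(x)^p=\min\{\|w\|_p^p:\Gamma Uw=\Gamma x\}.$$
The upper estimate follows from the representation $x=Uw$ just constructed. The lower estimate follows from (3.2), with $y_i=w_iUe_i$. $\square$

**Remark 3.4.** For fixed $p<1$ in the regime of Theorem 3.2(c), accuracy $\delta$ costs a factor $\delta^{-2}$ in $k-r$ under the projection definition. Under the distance definition it affects only $r$. Theorem 3.2 does not settle the order of $k-r$ for small $\delta/p$ outside that regime, for example when $n=s^2$. The polynomial approximation in Lemma 2.5 is the step that requires $s$ to be very large compared with $n/s$.

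## References

[1] A. S. Bandeira, K. Scheinberg and L. N. Vicente, On partial sparse recovery, arXiv:1304.2809.

[2] J. Bretagnolle, D. Dacunha-Castelle and J.-L. Krivine, Lois stables et espaces $L^p$, *Annales de l'Institut Henri Poincaré B* 2 (1966), 231-259.

[3] R. Chartrand and V. Staneva, Restricted isometry properties and nonconvex compressive sensing, *Inverse Problems* 24 (2008), 035020.

[4] R. M. Dudley, Central limit theorems for empirical measures, *Annals of Probability* 6 (1978), 899-929.

[5] S. Foucart, A. Pajor, H. Rauhut and T. Ullrich, The Gelfand widths of $\ell_p$-balls for $0<p\le1$, *Journal of Complexity* 26 (2010), 629-640.

[6] S. Foucart and H. Rauhut, *A Mathematical Introduction to Compressive Sensing*, Birkhäuser, 2013.

[7] N. J. Kalton, N. T. Peck and J. W. Roberts, *An F-space Sampler*, Cambridge University Press, 1984.

[8] K. G. Larsen and J. Nelson, Optimality of the Johnson–Lindenstrauss lemma, *58th IEEE Symposium on Foundations of Computer Science* (2017), 633-638.

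[9] G. Last and M. Penrose, *Lectures on the Poisson Process*, Cambridge University Press, 2017.

[10] G. Li, X. Xu and Y. Gu, Lower bound for RIP constants and concentration of sum of top order statistics, arXiv:1907.06054.

[11] S. V. Lokam, Spectral methods for matrix rigidity with applications to size–depth trade-offs and communication complexity, *Journal of Computer and System Sciences* 63 (2001), 449-473.

[12] Y. Shen and S. Li, Restricted $p$-isometry property and its application for nonconvex compressive sensing, *Advances in Computational Mathematics* 37 (2012), 441-452.

[13] C. Stein, A bound for the error in the normal approximation to the distribution of a sum of dependent random variables, *Proceedings of the Sixth Berkeley Symposium on Mathematical Statistics and Probability* 2 (1972), 583-602.

[14] F. Wu, D. Li and J. Cao, $p$-RIP condition for signal recovery via $l_p$ minimization, 2017.
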